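\documentclass[sigconf, nonacm]{acmart}

\usepackage{amsmath}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}

\newcommand{\partitle}[1]{\smallskip\noindent\textbf{#1}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\title{One Identity for All Orders: A Short Proof that Cholesky Synthesis Preserves Higher-Order Correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Synthetic data can replace real data only if it retains the relationships between features.
D'Hondt, Punter and Papapetrou state that data generated from a Cholesky factor of the correlation matrix retains the correlations of every order.
Their proof has three steps and imports an eigenvalue formula for the multipole correlation.
In this note, we derive the result from a single covariance identity, with no eigenvalues and no auxiliary lemma.
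The statement needs care: the printed procedure omits a transpose, and independent Gaussian noise does not give exact equality in a finite sample.
With the transpose restored, our proof gives equality for the distribution generated from Gaussian noise.
With whitened noise, the same proof gives exact equality in the sample, at every sample size for which any method can achieve it.
\end{abstract}

\maketitle

\section{Introduction}
When records are confidential or scarce, analysts often work with a synthetic substitute.
They then need to know which properties of the original have survived, particularly those that involve several features at once.

The Generative Correlation Manifolds (GCM) method of d'Hondt, Punter and Papapetrou~\cite{gcm} addresses this need.
It multiplies noise by a Cholesky factor of the correlation matrix of a dataset $D$, and restores the means and variances to obtain a dataset $S$.
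Theorem~1 of~\cite{gcm} asserts that the $k$-th order correlations agree, $C_{S,k}=C_{D,k}$, for every $k$ up to the number $m_S$ of synthetic rows.

This note gives a proof of a few lines, and settles the sense in which the assertion holds.
Read literally, as an exact statement about finitely many independent Gaussian rows, it is false (Appendix~\ref{app:scope}).
The argument in~\cite{gcm} itself computes an expectation and appeals to the limit $m_S\to\infty$.
We establish the assertion for the generated distribution and in that limit.
We also establish it exactly in finite samples, under a condition on the noise that is necessary for the objective of~\cite{gcm} and easy to enforce.

\section{Related Work}
Earlier work falls into two groups: measuring higher-order correlation, and generating data with prescribed second moments.

\paragraph{Eigenvalue-Based Arguments.}
Agrawal et al.~\cite{agrawal} introduced multipoles and showed by eigendecomposition that their strength is one minus the least eigenvalue of a correlation matrix.
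D'Hondt, Minartz and Papapetrou~\cite{detective} study the discovery of multivariate correlations under several measures.
The only previous proof of the GCM theorem that we know is in~\cite{gcm}.
It (1) computes the pairwise correlations of the transformed noise, (2) invokes their invariance under shifting and scaling, and (3) passes to higher orders by citing the formula of~\cite{agrawal}, which rests on the spectral theorem.

\paragraph{Moment-Matching Approaches.}
Multiplying noise by a factor of a correlation matrix is classical; see Kaiser and Dickman~\cite{kaiser}.
Adjusting random data so that its sample means and covariances are exact is also well known~\cite{voshell,mateo,rom}.
Closest to our viewpoint is Langsrud~\cite{langsrud}, who decomposes data into orthogonal scores and loadings and then replaces the scores.
The Gram--Schmidt constructions below come from this literature.

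\paragraph{Our Contribution.}
Neither the generator nor the covariance calculation is new.
Our observation is that this calculation is already the whole proof once it is applied to arbitrary linear combinations of features.
It makes step~(2) immediate and removes step~(3), together with the spectral theorem.
It also covers correlations between group means, which the introduction of~\cite{gcm} takes as its subject but which the eigenvalue formula does not address.

\section{The Correlations to Be Preserved}
We identify a dataset with the random row vector obtained by choosing one of its rows uniformly.
Sample moments are then ordinary moments, and one notation serves for both datasets and distributions.\footnote{For a dataset with $m$ rows this uses the divisor $m$. Using $m-1$ throughout changes none of the results.}
For a random row vector $X=(X_1,\dots,X_n)$ with means $\mu_X$ and finite, positive standard deviations $\sigma_X$, the z-normalization is
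\[
\hat X=(X-\mu_X)\diag(\sigma_X)^{-1}.
\]
Constant features are excluded because their correlations are undefined.

\partitle{Pairwise (2nd-Order) Correlation:}
Pearson's coefficient is
\begin{equation}\label{eq:rho}
\rho(x,y)=\frac{\cov(x,y)}{\sqrt{\var(x)\var(y)}}.
\end{equation}
The matrix $C_{X,2}$ of the values $\rho(X_i,X_j)$ is thus $\Cov(\hat X)$.

\partitle{Higher-Order Correlation:}
For $k\ge3$, the entry of $C_{X,k}$ at $(i_1,\dots,i_k)$ is the multipole correlation~\cite{agrawal,gcm}
\begin{equation}\label{eq:mp}
1-\min_{v\in\mathbb R^k,\ \|v\|_2=1}
\var\bigl(v_1\hat X_{i_1}+\dots+v_k\hat X_{i_k}\bigr).
\end{equation}
For $k=1$ this is always $0$, so there is nothing to preserve.
A \emph{correlation between group means} is $\rho(\hat Xa,\hat Xb)$, where $a,b\in\mathbb R^n$ hold the averaging weights of two groups of features.
It is defined when both means have positive variance.

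\section{Methodology: A Single Identity}

\paragraph{Problem Formulation.}
Fix a dataset $D\in\mathbb R^{m_D\times n}$ and any matrix $U\in\mathbb R^{p\times n}$ with $U^TU=C_{D,2}$.
A Cholesky decomposition $C_{D,2}=LL^T$ gives $U=L^T$.
From noise $Z$ with $p$ features, the generator forms
\begin{equation}\label{eq:gen}
S=ZU\diag(\sigma_D)+\mu_D.
\end{equation}
(The product $ZL$ in~\cite{gcm} should read $ZL^T$.)
Call $Z$ \emph{white} if it has mean $0$ and covariance matrix $I_p$.
A standard Gaussian vector is white.
So is an $m_S\times p$ dataset with centered columns and $Z^TZ=m_SI_p$.

\paragraph{Objective.}
As in~\cite{gcm}, we want $S$ to share with $D$ its means, its standard deviations and its correlations of all orders.

\paragraph{Intuition.}
The eigenvalue formula evaluates the minimum in~\eqref{eq:mp}, but its value is never needed.
It is enough to see that $S$ and $D$ give the same function to minimize.

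\paragraph{Theoretical Foundation.}
The following proof is complete; it uses only the definitions and the bilinearity of covariance.

\begin{theorem}\label{thm:main}
If $Z$ is white, then $S$ in~\eqref{eq:gen} satisfies $\mu_S=\mu_D$, $\sigma_S=\sigma_D$, and $C_{S,k}=C_{D,k}$ for all $k$.
Moreover, $S$ and $D$ have the same correlations between group means.
\end{theorem}

\begin{proof}
Since $\Cov(Z)=I_p$ and $U^TU=\Cov(\hat D)$, all $a,b\in\mathbb R^n$ satisfy
\begin{equation}\label{eq:key}
\cov(ZUa,\,ZUb)=a^TU^TUb=\cov(\hat Da,\,\hat Db).
\end{equation}
The features of $ZU$ are centered, and taking $a=b=e_i$ shows that they have variance $1$.
Hence $\mu_S=\mu_D$, $\sigma_S=\sigma_D$ and $\hat S=ZU$.
So~\eqref{eq:key} says that corresponding linear combinations of $\hat S$ and $\hat D$ have equal variances and covariances.
Thus the ratio~\eqref{eq:rho}, for features or for group means, and the function minimized in~\eqref{eq:mp} are the same for $S$ as for $D$.
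\end{proof}

\paragraph{Process.}
For standard Gaussian $Z$, Theorem~\ref{thm:main} applies directly to the distribution of each generated row.
To obtain equality in the sample itself, let $r=\rank C_{D,2}$, choose any $m_S>r$, and proceed as follows.
On columns of length $m$ we use the inner product $x^Ty/m$.
\begin{enumerate}[leftmargin=*, itemsep=0pt]
\item \textit{Factor:}
Apply Gram--Schmidt to the columns of $\hat D$, skipping zero residuals.
This writes $\hat D=QU$, where $Q$ has $r$ orthonormal columns.
Then $U^TU=\hat D^T\hat D/m_D=C_{D,2}$.
If $r=n$, then $U$ is upper triangular with positive diagonal, so it is the Cholesky factor $L^T$.
\item \textit{Draw:}
Sample independent standard Gaussian columns $g_1,\dots,g_r\in\mathbb R^{m_S}$.
A Gaussian vector almost surely avoids any given proper subspace.
Since $m_S>r$, the all-ones column $\mathbf 1$ and $g_1,\dots,g_r$ are almost surely linearly independent.
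\item \textit{Whiten:}
Apply Gram--Schmidt to $\mathbf 1,g_1,\dots,g_r$ and discard the first column.
The rest are centered and orthonormal, so they form a white dataset $Z$.
\item \textit{Transform:}
Return $S$ as in~\eqref{eq:gen}.
\end{enumerate}

\paragraph{Computational Complexity.}
Factoring takes $O(m_Dn^2)$ operations, as does the direct computation of $C_{D,2}$.
Whitening takes $O(m_Sr^2)$, so generation stays within the $O(m_Sn^2)$ bound of~\cite{gcm}.

\section{Use Cases and Applications}
The generality of the proof is useful in two settings.
\begin{itemize}[leftmargin=*, itemsep=0pt]
\item \textbf{Wide or Collinear Data:}
The matrix $C_{D,2}$ may be singular, as it always is when $m_D\le n$.
\item \textbf{Multipole Mining:}
The patterns of~\cite{agrawal} are defined by thresholds on multipole values and their differences.
A dataset generated from whitened noise therefore contains exactly the same patterns as its source.
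\end{itemize}

\section{Directions for Further Work}
The proof also shows that these correlations depend only on second moments, whatever their order.
If $x$ and $y$ are independent uniform signs, then $(x,y,xy)$ has the same correlations of all orders as three independent signs, although any two of its features determine the third.
Preserving dependence of this kind requires a generator that uses more than $C_{D,2}$.

\section{Conclusion}
Cholesky synthesis from white noise preserves the covariance of any two linear combinations of features.
Pairwise, group-mean and multipole correlations are defined from these covariances, so one identity preserves them all.

\begin{thebibliography}{8}

\bibitem{agrawal}
S.~Agrawal, M.~Steinbach, D.~Boley, S.~Chatterjee, G.~Atluri, A.~T. Dang, S.~Liess, and V.~Kumar.
Mining novel multivariate relationships in time series data using correlation networks.
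\emph{IEEE Transactions on Knowledge and Data Engineering} 32, 2020. arXiv:1810.02950.

\bibitem{detective}
J.~E. d'Hondt, K.~Minartz, and O.~Papapetrou.
Efficient detection of multivariate correlations with different correlation measures.
\emph{The VLDB Journal} 33, 2024.

\bibitem{gcm}
J.~E. d'Hondt, W.~R. Punter, and O.~Papapetrou.
Generative Correlation Manifolds: Generating synthetic data with preserved higher-order correlations.
arXiv:2510.21610, 2025.

\bibitem{kaiser}
H.~F. Kaiser and K.~Dickman.
Sample and population score matrices and sample correlation matrices from an arbitrary population correlation matrix.
\emph{Psychometrika} 27(2):179--182, 1962.

\bibitem{langsrud}
{\O}.~Langsrud.
Information preserving regression-based tools for statistical disclosure control.
\emph{Statistics and Computing} 29, 2019. doi:10.1007/s11222-018-9848-9.

\bibitem{rom}
W.~Ledermann, C.~Alexander, and D.~Ledermann.
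Random orthogonal matrix simulation.
\emph{Linear Algebra and its Applications} 434, 2011.

\bibitem{mateo}
J.~M. Mateo-Sanz, A.~Mart\'inez-Ballest\'e, and J.~Domingo-Ferrer.
Fast generation of accurate synthetic microdata.
In \emph{Privacy in Statistical Databases}, Springer, 2004.

\bibitem{voshell}
L.~Voshell.
Constrained noise for masking microdata records.
Research Report RR-90/04, Statistical Research Division, U.S. Bureau of the Census, 1990.

\end{thebibliography}

\appendix
\section{Formal Scope: Unwhitened Noise and Necessity of the Hypotheses}\label{app:scope}
Theorem~\ref{thm:main} does not depend on this appendix.
Here we recover the limiting form of the claim in~\cite{gcm} and show that our departures from its literal wording are forced.

\subsection{Theorem}
\begin{theorem}\label{thm:scope}
Write $r=\rank C_{D,2}$.
\begin{enumerate}[label=(\alph*), leftmargin=*, itemsep=0pt]
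\item Let $Z$ consist of the first $m_S$ terms of a sequence of independent standard Gaussian rows, and let $S$ be given by~\eqref{eq:gen}.
Almost surely, $C_{S,k}\to C_{D,k}$ for all $k$ as $m_S\to\infty$.
\item For some $D$ and every $m_S\ge3$, this unwhitened sample almost surely has $C_{S,2}\ne C_{D,2}$ and $C_{S,3}\ne C_{D,3}$, whether $ZL$ or $ZL^T$ is used.
\item For some $D$, using $ZL$ gives the wrong limit.
\item No dataset $S$ with $m_S\le r$ rows has $C_{S,2}=C_{D,2}$.
\item Let $U$ have $r$ rows, as the Cholesky factor of a nonsingular $C_{D,2}$ does.
If $S$ in~\eqref{eq:gen} has the means, standard deviations and pairwise correlations of $D$, then $Z$ is white.
\end{enumerate}
\end{theorem}

\subsection{Proof}

\subsubsection{Part (a): Convergence}
By the strong law of large numbers, the sample covariance $\Cov(Z)$ tends to $I_p$ almost surely.
Hence $\Cov(ZU)=U^T\Cov(Z)U\to C_{D,2}$.
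The limit has unit diagonal, so the correlation matrix of $ZU$, which is $C_{S,2}$, has the same limit.
Let $\delta$ be the largest absolute entry of $C_{S,2}-C_{D,2}$.
For each unit vector $v$, bilinearity shows that the variances in~\eqref{eq:mp} for $S$ and $D$ differ by at most $\delta(\sum_j|v_j|)^2\le k\delta$.
Their minima therefore differ by at most $k\delta$, which tends to $0$.

\subsubsection{Part (b): Failure in Finite Samples}
Let the rows of $D$ be the eight points of $\{-1,1\}^3$.
Then $\mu_D=0$, all standard deviations are $1$, and $C_{D,2}=L=I_3$.
So $S=Z$, and $C_{D,3}(1,2,3)=0$.

The first column of $Z$ is almost surely nonconstant.
Given that column, its sample covariance with the second is Gaussian with positive variance.
Thus $t=\rho(S_1,S_2)$ is almost surely nonzero.
The unit vector $v=(1,-t/|t|,0)/\sqrt2$ gives variance $1-|t|$ in~\eqref{eq:mp}, so $C_{S,3}(1,2,3)\ge|t|>0$.

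\subsubsection{Part (c): The Transpose}
Let $D$ have the four rows $(x,(3x+4y)/5)$ with $x,y\in\{-1,1\}$.
Its two features have correlation $3/5$, and
\[
L=\frac15\begin{pmatrix}5&0\\3&4\end{pmatrix},
\qquad
L^TL=\frac1{25}\begin{pmatrix}34&12\\12&16\end{pmatrix}.
\]
Since $\Cov(ZL)\to L^TL$ almost surely, the synthetic correlation tends to $3/\sqrt{34}\ne3/5$.

\subsubsection{Part (d): The Number of Rows}
The columns of $\hat S$ are orthogonal to $\mathbf 1$.
Hence $C_{S,2}=\hat S^T\hat S/m_S$ has rank at most $m_S-1<r$.

\subsubsection{Part (e): Necessity of White Noise}
Equal means and standard deviations give $\hat S=ZU$.
Therefore $\mu_ZU=0$ and $U^T\Cov(Z)U=C_{D,2}=U^TU$.
The matrix $U$ has rank $r$, so it has a right inverse $R$.
Multiplying the first equation by $R$ gives $\mu_Z=0$.
Multiplying the second by $R^T$ on the left and $R$ on the right gives $\Cov(Z)=I_r$. \qed

\end{document}
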